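# Adaptive Learning Rates Remove Sharp Directions: Tight Round Complexity with Aggregated Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many federated learning (FL) methods keep the gradient as their direction of motion and adapt only scalars, such as learning rates and aggregation weights. Their standard guarantees scale with the largest Hessian eigenvalue $\beta$, just as for a constant learning rate. We show that one adaptive scalar can almost remove this dependence. Consider a non-convex loss with initial gap $\Delta$, in any dimension, whose Hessian eigenvalues lie in $[-\lambda,\lambda]$ except for at most $k$ large positive ones. The corresponding sharp directions are unknown and may move. We construct positive learning rates under which descent along the aggregated gradient reaches gradient norm $O(\epsilon)$ in
$$O_k\big((1+\lambda\Delta/\epsilon^2)\log^k(2+\beta/\lambda)\big)$$
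rounds. The rule uses no momentum, preconditioner, line search or function value. It tolerates gradient errors, and it extends to curved valleys, where $\lambda$ grows with the gradient norm. For large $\beta$ we prove a matching lower bound. It covers all randomized methods with bounded iterates that adapt client learning rates, numbers of local steps and aggregation weights. Each sharp direction therefore costs exactly one logarithmic factor.

## I. Introduction

In federated learning, a server trains a shared model on data held by many clients, and the main cost is the number of communication rounds [2]. Adapting the learning rate is an attractive way to lower this cost, because it adds only a scalar to each message.

Yuan and Wang [1] pursue this idea in FedAgg. Clients move along the aggregated gradient, with learning rates that solve a control problem penalizing squared rates and deviation from the average model. That cost does not measure speed, since it vanishes when all rates are zero. Their convergence bounds also need rates of order $1/\beta$. The underlying question remains: *how much faster can training become if only the learning rate is adapted?*

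We study this question for losses with a few sharp directions, a structure suggested by measured Hessian spectra of neural networks [3], [4]. Such a loss has narrow valleys. A constant rate must be small enough for the walls, so it makes little progress along the floor. A preconditioner could separate the two, but a scalar multiplies all directions equally. Our contributions are as follows.

- *Learning rate design for unknown sharp directions:* We give a recursive rule that uses only the observed gradients and needs no knowledge of $\beta$.
- *Dimension-free convergence on non-convex losses:* Up to a factor $O_k(\log^k(2+\beta/\lambda))$, the rule attains the rate that would hold without the sharp directions (Theorem 1). The guarantee is global and allows partial participation.
- *Matching lower bound:* The whole product $(\lambda\Delta/\epsilon^2)\log^k(\beta/\lambda)$ is necessary, even with unlimited local steps and clients whose Hessians coincide (Theorem 2).

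Section II discusses earlier work, and Section III sets up the problem. Section IV constructs the learning rates, Section V gives both complexity bounds, and Section VI concludes. The longer proofs are in the appendices.

## II. Related Work

### A. Adaptive Hyperparameters in FL

Wang *et al.* [5] rescale client updates according to their local work. Jhunjhunwala *et al.* [6] choose the server rate by extrapolation. Both adapt only scalars. In contrast, Reddi *et al.* [7] rescale individual coordinates and Karimireddy *et al.* [8] add control variates, which changes the direction of motion.

### B. Acceleration by Learning Rates

Altschuler and Parrilo [9] accelerate gradient descent on convex losses with the silver schedule. Ye and Liu [10] and Jeong and Hong [11] show that its exponent is optimal among predetermined schedules, while adaptive rates can improve it [12]. He and Jiang [13] obtain $O(\epsilon^{-7/4})$ steps on non-convex losses with Lipschitz Hessians. All these bounds are polynomial in $\beta$.

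### C. Losses with Separated Curvature

Kelner *et al.* [14] interleave long and short steps recursively. They obtain polylogarithmic dependence on the global condition number and show that such factors are necessary. Their loss must be a sum of strongly convex functions on fixed orthogonal subspaces. Davis *et al.* [15] alternate short steps and Polyak steps along a curved valley, with a local guarantee under fourth-order growth. Doikov *et al.* [16] remove the top eigenvalues of non-convex losses, using a spectral preconditioner and a Lipschitz Hessian.

Our theorem needs no decomposition, convexity, growth condition, nearby minimizer or Lipschitz Hessian. Several ingredients have precedents. The nesting of long and short steps follows the idea of [14], and shrinking the step after oscillation goes back to Kesten [21]. Lemma 2 adapts the mean-width argument for self-contracted curves [19], [20]. Lemma 1 is an inequality of the type studied by Poliquin [22]. The lower bound combines the chain of Carmon *et al.* [23] with hidden minimizers in the spirit of Nemirovski and Yudin [25].

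**Table I. Key notation**

| Symbol | Meaning |
|---|---|
| $w_t,\ \phi_t,\ \eta_t$ | global model, aggregated gradient, learning rate |
| $n_t,\ h_t$ | direction $\phi_t/\lVert\phi_t\rVert$ and step length $\eta_t\lVert\phi_t\rVert$ |
| $\beta,\ k$ | smoothness constant, number of sharp directions |
| $\Lambda(w)$ | curvature bound for the other directions |
| $O_k,\ \Omega_k$ | bounds whose constants depend only on $k$ |

## III. System Model and Problem Formulation

### A. Federated Learning Model

The global loss on $\mathbb R^d$ is $F=\sum_{i=1}^N\theta_iF_i$, where the weights $\theta_i$ are positive and sum to one. If all clients follow the aggregated gradient with a common rate, their models coincide and
$$w_{t+1}=w_t-\eta_t\phi_t .\tag{1}$$
Each step takes one round. With full participation $\phi_t=\nabla F(w_t)$, and otherwise $\phi_t$ is an estimate of it.

**Assumption 1** (Smoothness and Finite Gap). $F$ is $C^2$, $\|\nabla^2F\|\le\beta$ everywhere, and $F(w_0)-\inf F\le\Delta$.

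**Assumption 2** ($k$ Sharp Directions). Let $k\ge1$, $\lambda>0$, $\kappa\ge0$ and $\Lambda(w)=\lambda+\kappa\|\nabla F(w)\|$. At every $w$, no eigenvalue of $\nabla^2F(w)$ is below $-\Lambda(w)$, and at most $k$ exceed $\Lambda(w)$.

With $k=0$, this would be the generalized smoothness of Zhang *et al.* [17].

The parameter $\kappa$ admits curved valleys with arbitrarily steep walls. For example, let $F=f+h\circ c$, where $\|\nabla f\|\le P$, $\|\nabla^2f\|\le\lambda_0$, and $h:\mathbb R^k\to\mathbb R$ is convex. Suppose that $\|\sum_iv_i\nabla c_i\|\ge\|v\|$ and $\|\sum_iv_i\nabla^2c_i\|\le\kappa\|v\|$ for all $v$. Then $\|\nabla h\|\le\|\nabla F\|+P$, so Assumption 2 holds with $\lambda=\lambda_0+\kappa P$, independently of $h$.

**Lemma 1** (Tangent Inequality). If $\kappa\|q-w\|\le1/4$, then
$$F(q)\ge F(w)+\langle\nabla F(w),q-w\rangle-\Lambda(w)\|q-w\|^2 .$$

The proof is in Appendix A. Only the gradient at $w$ enters, even if the gradient is much larger between $w$ and $q$.

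### B. Problem Formulation

We seek rates for which (1) reaches $\|\nabla F(w_t)\|\le2\epsilon$ in few rounds. We compare them with the following larger class of methods.

**Definition 1** (Scalar-Adaptive Method). In round $t$, client $i$ starts from $w_t$, takes finitely many gradient steps on $F_i$ with nonnegative rates, and ends at $w_{i,t}$. The server sets
$$w_{t+1}=w_t+\sum\nolimits_i a_{i,t}(w_{i,t}-w_t),\qquad a_{i,t}\ge0 .$$
Rates, step counts and weights may depend on random bits and on the values and derivatives of all losses at all points visited so far.

This class contains FedAvg, client selection and server extrapolation. It contains (1) with exact gradients, by taking one short local step and rescaling it. It does not include information gathered in a separate pretraining phase.

A *segment* of (1) is a run of consecutive steps $a,\dots,b-1$. Its *length* is $\sum h_t$, its *energy* is $\sum h_t^2$, and its *displacement* is $\|w_b-w_a\|$. Energy plays the role of the squared-rate penalty in [1]. Our design achieves a prescribed displacement with comparable length and small energy.

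## IV. Analysis of Adaptive Learning Rate

We first construct rates that force the gradient out of a given subspace. We then show that only $k+1$ independent directions can appear in a small ball where gradients are large.

### A. Learning Rates That Turn the Gradient

**Definition 2** (Regular Segment). A segment is $(\nu,\gamma)$-*regular* if all its steps $t,t'$ satisfy $\|\phi_t\|\ge\gamma$, $\|\phi_t-\nabla F(w_t)\|\le\nu\gamma$, and
$$F(w_{t'})\le F(w_t)\ \Longrightarrow\ \langle n_t,w_{t'}-w_t\rangle\le\nu\|w_{t'}-w_t\| .\tag{2}$$

The next lemma says that a regular segment of small energy cannot move back and forth many times in a few directions. We write $P_V$ for the orthogonal projection onto $V$.

**Lemma 2** (Net Displacement). For every $j\ge1$ there is $\sigma_j\in(0,1/4]$ with the following property. Let $\dim V=j$ and $\nu\le1$. Consider a $(\nu,\gamma)$-regular segment from $w_a$ to $w_b$, of length at most $\ell$, whose steps satisfy $\operatorname{dist}(n_t,V)\le\nu$. Cut it into $p$ consecutive pieces with displacements $D_i$ and energies $E_i$. Then
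$$\sigma_j\sum_iD_i\le\|P_V(w_b-w_a)\|+2\sum_i\sqrt{E_i}+4p\sqrt\nu\,\ell .\tag{3}$$

The proof is in Appendix B.

Algorithm 1 uses constants $c_j(\alpha)$ and $M_j(\alpha)$ supplied by Proposition 1. We set $c_0\equiv1$, so a call with $V=\{0\}$ returns *turned* at once. For $j\ge1$, put $c'=c_{j-1}(\sigma_j/8)$. Let $\mathcal N$ be a $(c'/4)$-net of the unit sphere of $V$, whose size depends only on $j$.

> **Algorithm 1:** $\mathrm{Turn}(V,r,\alpha)$, where $j=\dim V$
>
> *Exit tests.* Return *left* if the iterate is at distance at least $r$ from the start of the call. Otherwise return *turned* if $\operatorname{dist}(n_t,V)\ge c_j(\alpha)$.
>
> Set $s=r$ and repeat the following *stage of radius $s$*.
>
> 1. Set $h=12s/(c'M_j(\alpha))$.
> 2. For each $e\in\mathcal N$, do the following $M_j(\alpha)$ times. Call $\mathrm{Turn}(V\cap e^\perp,h,\sigma_j/8)$ repeatedly until it returns *turned*. Then take one *long step* with $\eta_t=h/\|\phi_t\|$.
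> 3. If the iterate ever reaches distance $s$ from the start of the stage, abandon the stage and keep $s$; the stage has *moved*. If line 2 finishes without this happening, the stage is *completed* and $s$ is halved.

All tests are checked at every iterate, including the first and last. Tests of enclosing calls and stages have priority and abort everything inside them.

**Proposition 1** (Cost of Turning). For each $j\ge1$ there is $C_j\ge1$, and for each $\alpha\in(0,1]$ there are $M_j(\alpha)$, $B_j(\alpha)$ and $c_j(\alpha)\in(0,1]$, such that every $(c_j(\alpha),\gamma)$-regular initial segment of $\mathrm{Turn}(V,r,\alpha)$ has the following properties.

(a) Its length is at most $C_jr$ and its energy is at most $\alpha^2r^2$.

(b) For every completed stage and every unit $v\in V$, some step of that stage has $\langle n_t,v\rangle\ge1/C_j$.

(c) It has at most $B_j(\alpha)\log_2^j(2+\beta r/\gamma)$ steps. If no stage has been completed, the exponent $j$ can be replaced by $j-1$.

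The proof is in Appendix C. It is essential that $C_j$ does not depend on $\alpha$.

### B. Discovery of the Sharp Directions

**Proposition 2** (Few Gradient Directions). For each $\delta\in(0,1)$ there is $A_0=A_0(k,\delta)$ with the following property. Take finitely many points in a ball of radius $r$, and let $\gamma$ be their smallest gradient norm. Suppose that $A_0(\lambda+\kappa\gamma)r\le\gamma$. Then their normalized gradients all lie within $\delta$ of $U+\mathbb R_+a$, for some unit vector $a$ and some subspace $U$ of dimension at most $k$.

The proof is in Appendix D. Algorithm 2 collects these directions one at a time. Its constants are
$$C=2\sum_{j=1}^{k+1}C_j,\qquad \omega=\frac1{160C},\qquad \alpha=\frac{\omega}{\sqrt{8(k+1)}},$$
and a sufficiently large $A\ge40C/\omega^2$ that depends only on $k$.

> **Algorithm 2:** Adaptive learning rates for the aggregated gradient
>
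> $\mathrm{Explore}(\gamma)$: Set $r=r(\gamma):=\gamma/(A(\lambda+\kappa\gamma))$ and $V=\{0\}$.
>
> *Exit tests.* Return *small* if $\|\phi_t\|\le\gamma$. Otherwise return *left* if the iterate is at distance at least $r$ from the start of the call.
>
> Repeat: run $\mathrm{Turn}(V,2r,\alpha)$, then replace $V$ by $V+\mathbb Rn_t$.
>
> *Main loop.* An *epoch* runs $\mathrm{Explore}(2^J\epsilon)$ for $J=0,1,\dots$ until a call returns *small*. Stop if this happens at $J=0$. Otherwise start a new epoch.

Call an iterate of $\mathrm{Explore}(\gamma)$ *live* if neither exit test of that call fires there. Every step starts from a live iterate.

**Proposition 3** (One Exploration). Suppose that $\gamma\ge\epsilon$ and $\|\phi_t-\nabla F(w_t)\|\le\epsilon/A$ for all $t$. Then $\mathrm{Explore}(\gamma)$ returns after $O_k(\log^k(2+\beta/\lambda))$ steps, with length at most $Cr$ and energy at most $\omega^2r^2/2$. Moreover, if $w_t$ is live and $\|q-w_t\|\le2r$, then
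$$\langle\phi_t,q-w_t\rangle\le F(q)-F(w_t)+\tfrac5A\|\phi_t\|\,\|q-w_t\| .\tag{4}$$

*Proof.* At a live iterate, $\gamma/2\le\|\nabla F(w_t)\|\le2\|\phi_t\|$, and therefore $\Lambda(w_t)\le2\|\phi_t\|/(Ar)$. Since $2\kappa r\le2/A\le1/4$, Lemma 1 and the error bound give (4). The run is thus $(5/A,\gamma)$-regular. Put $c=\min_{j\le k+1}c_j(\alpha)$ and require $A\ge5/c$, so that Proposition 1 applies up to dimension $k+1$.

Fix a small $\delta$, and require $A\ge\max\{2A_0(k,\delta),2/\delta\}$. By Proposition 2, the directions $n_t$ at any finite set of live iterates lie within $2\delta$ of some $U+\mathbb R_+a$. This has two consequences.

First, the call with $\dim V=k+1$ cannot return *turned*. Otherwise we would have $k+2$ unit vectors, each at distance at least $c$ from the span of its predecessors. The product of the singular values of their matrix would be at least $c^{k+2}$, so the least one would be at least $c^{k+2}(k+2)^{-(k+1)/2}$. But the vectors lie within $2\delta$ of a subspace of dimension at most $k+1$, so it is at most $2\delta\sqrt{k+2}$. This is impossible for small $\delta$.

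Second, that call completes no stage. Choose a unit $v\in V\cap U^\perp$ with $\langle v,a\rangle\le0$. All steps of the stage have $\langle n_t,v\rangle\le2\delta$, which contradicts Proposition 1(b) if $2\delta<1/C_{k+1}$.

A call of radius $2r$ cannot return *left* before Explore does. Hence Explore ends no later than its call of dimension $k+1$. Summing the bounds of Proposition 1, with $2r/\gamma\le1/\lambda$, proves the claim. ∎

## V. Convergence Analysis

**Theorem 1** (Convergence Rate). Let Assumptions 1 and 2 hold, and let the gradient errors be arbitrary subject to $\|\phi_t-\nabla F(w_t)\|\le\epsilon/A$. Algorithm 2 stops at a model with $\|\nabla F(w_T)\|\le2\epsilon$ after
$$T=O_k\!\left(\Big(1+\frac{\lambda\Delta}{\epsilon^2}+\frac{\kappa\Delta}{\epsilon}\Big)\log^k\Big(2+\frac\beta\lambda\Big)\right)\tag{5}$$
steps. Its path has total length $O_k(\epsilon/\lambda+\Delta/\epsilon)$.

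*Proof.* The loss can increase sharply within an epoch, so we track a nearby reference point of low loss.

Consider a call $\mathrm{Explore}(\gamma)$ that goes from $p$ to $p'$, and a reference point $q$ with $\|p-q\|\le\omega r$. Let $q'$ have the least loss among $q$ and the live iterates of the call. For $z\in\{q,q'\}$, every step of the call satisfies, by (4),
$$\|w_{t+1}-z\|^2\le\|w_t-z\|^2+2\eta_t\big(F(z)-F(w_t)\big)+h_t^2+\frac{20rh_t}{A}.\tag{6}$$
By Proposition 3, the last two terms sum to at most $\omega^2r^2$, and $\sum\eta_t\le Cr/\gamma$.

Sum (6) with $z=q'$, starting when $q'$ is visited, or from the beginning if $q'=q$. This gives
$$\|p'-q'\|\le\omega r\ \text{ if }q'\ne q,\qquad \|p'-q'\|\le2\omega r\ \text{ in all cases}.\tag{7}$$

Suppose that the call returns *left*. Summing (6) with $z=q$ gives
$$(1-\omega)^2r^2\le2\omega^2r^2+\frac{2Cr}{\gamma}\big(F(q)-F(q')\big),$$
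and hence
$$F(q')\le F(q)-\frac{\gamma r}{4C}.\tag{8}$$
In particular $q'\ne q$. Since $r(\gamma)$ is nondecreasing, (7) makes $q'$ a valid reference point for the next call.

Suppose instead that the call returns *small*. Then $\|\nabla F(p')\|\le2\gamma$ and $\Lambda(p')\le2\gamma/(Ar)$. Lemma 1 and (7) give
$$F(p')\le F(q')+5\omega\gamma r\le F(q)+\frac{\gamma r}{32C}.\tag{9}$$

In an epoch that starts at $y$, take $y$ as the first reference point. The epoch is finite by (8), because $F$ is bounded below. Suppose that it ends at $y'$ with $\gamma=2^J\epsilon$ and $J\ge1$. Apply (8) to its second-to-last call, using $r(\gamma/2)\ge r(\gamma)/2$, and apply (9) to its last call. We obtain
$$F(y')\le F(y)-\frac{\gamma r(\gamma)}{32C}\le F(y)-\frac{2^J\epsilon\,r(\epsilon)}{32C}.$$
The sum of $2^J$ over all such epochs is therefore at most $32CA\Delta(\lambda+\kappa\epsilon)/\epsilon^2$.

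Each such epoch has $J+1\le2^J$ calls and length at most $2^{J+1}Cr(\epsilon)$. The final epoch has one call and ends with $\|\phi_T\|\le\epsilon$. Proposition 3 now gives both bounds. ∎

The first factor in (5) is the rate known when there are no sharp directions [18]. Theorem 1 also covers two standard FL settings.

**Corollary 1.** Let Assumptions 1 and 2 hold.

(a) (Partial Participation) Suppose that $\|\nabla F_i-\nabla F\|\le P$ for all $i$. Let $T$ denote the bound in (5). The conclusion of Theorem 1 holds with probability at least $1-p$ if each round averages the gradients of $m\ge2(AP/\epsilon)^2\ln(2(T+1)/p)$ clients, drawn independently with probabilities $\theta_i$.

(b) (Linear Convergence) Suppose that gradients are exact and $\frac12\|\nabla F\|^2\ge\mu(F-\inf F)$. Restarting Algorithm 2 reaches a gap $\xi\le\Delta/2$ in
$$O_k\Big(\big((1+\lambda/\mu)\log(\Delta/\xi)+\kappa\sqrt{\Delta/\mu}\big)\log^k(2+\beta/\lambda)\Big)$$
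rounds.

*Proof.* By Pinelis's inequality [26], the average of $m$ independent centered vectors of norm at most $P$ has norm above $s$ with probability at most $2e^{-ms^2/(2P^2)}$. A union bound over the rounds proves (a). For (b), a run with $\epsilon=\sqrt{\mu\Delta}/2$ halves the gap bound $\Delta$. Sum (5) over the successive runs. ∎

The next theorem shows that the bound is tight. Like the analysis in [1], it assumes bounded model parameters.

**Theorem 2** (Round Lower Bound). For every $k\ge1$ there is $C_*$ such that the following holds whenever
$$C_*\le\lambda\Delta/\epsilon^2\le Q\le(\beta/\lambda)^{1/C_*}.$$
Consider the two-client problems in which $F_1-F_2$ is linear and $F$ satisfies Assumptions 1 and 2 with $\kappa=0$. Suppose that on each of them a scalar-adaptive method keeps all global and local iterates within $Q\epsilon/\lambda$ of $w_0$, and achieves $\min_{t\le T}\|\nabla F(w_t)\|\le2\epsilon$ with probability at least $1/2$. Then
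$$T=\Omega_k\!\left(\frac{\lambda\Delta}{\epsilon^2}\log^k\frac\beta\lambda\right).$$

The proof is in Appendix E. Algorithm 2 meets the boundedness requirement with $Q=O_k(\lambda\Delta/\epsilon^2)$. It is therefore optimal in this class, up to a factor depending on $k$, when $\lambda\Delta/\epsilon^2$ is large, $\kappa\epsilon\le\lambda$, and $\beta/\lambda$ exceeds a fixed power of $\lambda\Delta/\epsilon^2$.

**Remark 1** (Scope). The constants grow very rapidly with $k$. Algorithm 2 establishes what learning rates can achieve and is not proposed as a practical optimizer; we report no experiments. Theorem 2 uses a large difference between the client gradients to make local steps useless. It does not cover momentum, preconditioning, control variates or unbounded iterates.

## VI. Conclusion

One adaptive learning rate on the aggregated gradient can remove any fixed number of sharp directions from the complexity of non-convex training, at the price of one logarithm for each. This holds in every dimension, along curved valleys and with inexact gradients. Under bounded iterates, client-specific rates, local steps and aggregation weights cannot lower that price in the worst case. The best dependence of the constants on $k$, and the complexity with unbounded iterates, remain open.

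## Appendix A: Proof of Lemma 1

Translate so that $w=0$, and write $g=\nabla F(0)$ and $\Lambda=\Lambda(0)$. Choose $R>\|q\|$ with $\kappa R\le1/3$. For $\delta>0$, define on the open ball of radius $R$
$$G(x)=F(x)-\langle g,x\rangle+\Lambda\|x\|^2+\frac{\delta}{R^2-\|x\|^2}.$$
The last two terms together have gradient $a(x)x$ with $a(x)\ge2\Lambda$, and Hessian at least $a(x)I$. At a critical point of $G$ we have $\|\nabla F(x)\|\le\|g\|+a(x)R$. Hence
$$\nabla^2G(x)\succeq\big(a(x)-\Lambda-\kappa Ra(x)\big)I\succ0 .$$
Every critical point is thus a nondegenerate local minimum.

Since $G$ tends to infinity at the boundary, its descending gradient flow converges to a critical point from every start. The basins of these points are open and disjoint, and they cover a connected set. So there is only one critical point, and it is the global minimizer. The origin is critical, so $G(q)\ge G(0)$. Let $\delta\to0$. ∎

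## Appendix B: Proof of Lemma 2

*1) Nested convex sets.* Put $y_t=P_Vw_t$. For each step $t$, let
$$H_t=\{y\in V:\langle n_t,y-y_t\rangle\le2\nu\ell\}.$$
By (2) and $\operatorname{dist}(n_t,V)\le\nu$, we have $y_{t'}\in H_t$ whenever $F(w_{t'})\le F(w_t)$.

List the steps as $t_1,\dots,t_m$ in order of nonincreasing loss, and put $K_i=H_{t_1}\cap\dots\cap H_{t_i}$. Then $y_{t_i}\in K_i$. Let $\Pi_i$ project successively onto $K_1,\dots,K_i$, and let $\Pi_0$ be the identity. Each $\Pi_i$ is nonexpansive and fixes $K_i$, and $\Pi_l\Pi_i=\Pi_{\max(l,i)}$.

For $u$ uniform on the unit sphere of $V$, define the 1-Lipschitz function
$$W(y)=\mathbb E_u\max_{0\le l\le m}\langle u,\Pi_ly\rangle .$$

*2) Projections decrease $W$.* Fix $y$ and $i$, and put $z_l=\Pi_ly-y$. Assume $z_i\ne0$, since (10) below is otherwise trivial. For $l\le l'$, the map $\Pi_l$ fixes $\Pi_{l'}y$, so $\|z_l-z_{l'}\|\le\|z_{l'}\|$. It follows that $\langle z_l,z_{l'}\rangle\ge0$ and $\|z_{l'}\|\ge\|z_l\|/2$.

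Let $v$ be the point of least norm in the convex hull of the normalized nonzero $z_l$. By Carathéodory's theorem, it is a convex combination of at most $j+1$ of them. Their inner products are nonnegative, so $\|v\|\ge\tau:=(j+1)^{-1/2}$. Minimality gives $\langle v/\|v\|,z_l\rangle\ge\tau\|z_l\|$ for all $l$.

If $u$ is within $\tau/2$ of $-v/\|v\|$, then $\langle u,z_l\rangle\le-\tau\|z_i\|/4$ for all $l\ge i$, whereas $z_0=0$. For other $u$, restricting the maximum to $l\ge i$ cannot increase it. Let $\sigma_j$ be $\tau/4$ times the probability of this spherical cap. Then
$$W(\Pi_iy)\le W(y)-\sigma_j\|\Pi_iy-y\| .\tag{10}$$

*3) The iterates follow the projections.* Consider a piece from time $a'$ to time $b'$, with displacement $D$ and energy $E$. Set $x_{a'}=y_{a'}$, and $x_{t+1}=\Pi_ix_t$ when $t=t_i$. Since $\Pi_i$ fixes $y_t$ and $x_{t+1}\in H_t$,
$$\|y_{t+1}-x_{t+1}\|^2\le\|y_t-x_t\|^2+4\nu\ell h_t+h_t^2 .$$
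Thus $\|y_{b'}-x_{b'}\|\le e:=\sqrt E+2\sqrt\nu\,\ell$.

The point $x_{b'}$ equals $\Pi_iy_{a'}$ for some $i$. Also $\|y_{b'}-y_{a'}\|\ge D-\nu\ell\ge D-e$. By (10),
$$W(y_{b'})\le W(y_{a'})-\sigma_j(D-2e)+e\le W(y_{a'})-\sigma_jD+2e .$$
Sum over the pieces and use $W(y_a)-W(y_b)\le\|y_b-y_a\|$. ∎

## Appendix C: Proof of Proposition 1

We use induction on $j$. A call with $j=0$ takes no step, and we set $C_0=1$. For $j\ge1$, write $\sigma=\sigma_j$ and $C'=C_{j-1}$, and define
$$G=\frac{156C'|\mathcal N|}{\sigma c'},\qquad S=\Big\lceil\frac{5G}\sigma\Big\rceil,\qquad C_j=2SG .$$
These numbers do not depend on $\alpha$. Choose the integer $M=M_j(\alpha)$ so that
$$\vartheta:=\sqrt{12G/(c'M)}\le\alpha/(2S+8).$$
Put $m=|\mathcal N|M$ and $p=13m/\sigma$. Then $h\le s\le mh$. Finally, choose $c=c_j(\alpha)>0$ with
$$c\le c'/2,\qquad4p^2C'\sqrt c\le1,\qquad4(S+2)^2G^2\sqrt c\le1 .$$
Every step of the call has $\operatorname{dist}(n_t,V)<c$, so Lemma 2 applies with $\nu=c$. The induction hypothesis applies to the inner calls because $c\le c'$.

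*1) One stage.* A stage consists of at most $m$ long steps, at most $m$ inner calls that return *turned*, some inner calls that return *left*, and at most one unfinished inner call. Each of these pieces has length at most $C'h$ and energy at most $h^2$. A call that returns *left* has displacement at least $h$ and energy at most $(\sigma h/8)^2$.

Suppose that $X=\lceil12m/\sigma\rceil$ inner calls return *left*. Up to the end of the last of them there are at most $p$ pieces, and the displacement is less than $s$. By (3),
$$\sigma Xh\le s+\sigma Xh/4+4mh+4p^2C'\sqrt c\,h\le\sigma Xh/4+6mh .$$
This implies $9m\le6m$, a contradiction. A stage therefore has at most $X+2m\le p$ pieces. Its length is at most $pC'h=Gs$, and its energy is at most $ph^2\le\vartheta^2s^2$.

*2) Completed stages.* At a long step for $e\in\mathcal N$,
$$c'^2\le\operatorname{dist}(n_t,V\cap e^\perp)^2=\operatorname{dist}(n_t,V)^2+\langle n_t,e\rangle^2,$$
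so $|\langle n_t,e\rangle|\ge c'/2$.

Given a unit $v\in V$, choose $e\in\mathcal N$ within $c'/4$ of it. Over a completed stage, $\sum h_t|\langle n_t,v\rangle|\ge Mhc'/4=3s$. The displacement is less than $s$, so $|\sum h_t\langle n_t,v\rangle|<s$. The positive terms therefore sum to at least $s$. Since the length is at most $Gs$, some step has
$$\langle n_t,v\rangle\ge1/G .\tag{11}$$
This proves (b).

*3) At most $S$ stages have the same radius.* Only one stage has radius $r$, because the call ends if that stage moves. For smaller radii, suppose that a completed stage of radius $2s$, starting at $q_0$, is followed by $S$ stages of radius $s$ that all move. Together these $S+1$ stages have length at most $\ell=(S+2)Gs$ and energy at most $(S+4)\vartheta^2s^2\le s^2/2$.

Let $q$ have the least loss among the points from which their steps are taken. By (2), each of these steps satisfies
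$$\|w_{t+1}-q\|^2\le\|w_t-q\|^2+2c\ell h_t+h_t^2 .$$
Since $2c\ell^2\le s^2/2$, summing from the visit to $q$ shows that the final iterate is within $s$ of $q$.

Write $q-q_0=y+z$ with $y\in V$ and $z\perp V$. Then $\|z\|\le c\ell$. If $y\ne0$, apply (11) to the completed stage with $v=y/\|y\|$. By (2),
$$\frac{\|y\|}{G}\le\langle n_t,q-w_t\rangle+\langle n_t,w_t-q_0\rangle-\langle n_t,z\rangle\le2c\ell+2s\le3s .$$
The $S$ moving stages start within $2s$ of $q_0$. Their net displacement in $V$ is thus at most $3Gs+3s\le4Gs$. Applying (3) to them gives
$$\sigma S\le4G+2S\vartheta+4S^2G\sqrt c\le4G+2<5G,$$
contrary to the choice of $S$.

Summing over the radii $r,r/2,\dots$ bounds the length by $2SGr$ and the energy by $2S\vartheta^2r^2\le\alpha^2r^2$. This proves (a).

*4) Few radii occur.* In a completed stage of radius $s$, apply (11) to some $v$ and to $-v$. We obtain two steps with $\langle\phi_t-\phi_{t'},v\rangle\ge2\gamma/G$. The gradient errors contribute at most $2c\gamma\le\gamma/G$, and the two points are within $2s$ of each other. Hence $\gamma/G\le2\beta s$.

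The call therefore uses $O_j(\log(2+\beta r/\gamma))$ radii. Each radius has at most $Sp$ pieces. By induction, each piece has $O_j(\log^{j-1}(2+\beta r/\gamma))$ steps. If no stage has been completed, only one stage has been started. This proves (c). ∎

## Appendix D: Proof of Proposition 2

Denote the points by $x_i$ and put $g_i=\nabla F(x_i)$, labelled so that $\|g_0\|=\gamma$. Translate so that $x_0=0$ and $F(0)=0$. Then $\|x_i\|\le2r$. Put $z_i=(g_i-g_0)/\|g_i\|$, so that $\|z_i\|\le2$.

Select vectors $z_i$ one at a time, each at distance more than $\delta$ from the span of those already selected. If this stops after at most $k$ choices, their span $U$ and $a=g_0/\gamma$ satisfy the claim.

Otherwise, relabel the first $k+1$ choices as the columns $z_1,\dots,z_{k+1}$ of a matrix $Z$. Its least singular value is at least $\varsigma=\delta^{k+1}/(2\sqrt{k+1})^k$. We will find a point at which Assumption 2 fails.

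*1) A bounded conjugate.* Put $\varrho=1/(2k+2)$, $D=32/(\varrho\varsigma)$, $R=Dr$ and $A_0=4D^2$. The hypothesis gives $\Lambda(x_i)\le\|g_i\|/(A_0r)$ and $2\kappa R\le1/4$. For $\|x\|\le R$, Lemma 1 yields
$$F(x)\ge F(x_i)+\langle g_i,x-x_i\rangle-r\|g_i\| .$$
The case $i=0$ gives $\langle g_0,x\rangle-F(x)\le r\gamma$, and in particular $F(x_i)\ge-3r\gamma$. Hence $\langle g_i,x\rangle-F(x)\le6r\|g_i\|$ for every $i$.

For $t$ in the simplex $\{t\in\mathbb R^{k+1}_+:\sum t_i\le1\}$, put $\xi(t)=g_0+\gamma Zt$. This is a convex combination of the gradients, with weight $t_i\gamma/\|g_i\|$ on $g_i$ for $i\ge1$. So $\langle\xi(t),x\rangle-F(x)\le7r\gamma$. Define
$$H(x)=F(x)+\frac{8r\gamma}{R^2}\|x\|^2,\qquad H^*(\xi)=\max_{\|x\|\le R}\{\langle\xi,x\rangle-H(x)\}.$$
Then $0\le H^*(\xi(t))\le7r\gamma$, and every maximizer $x$ is interior. It satisfies $\|\nabla F(x)\|\le3\gamma+16\gamma/D\le4\gamma$, and therefore
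$$\Lambda(x)\le\frac{4\gamma}{A_0r}=\frac{\gamma}{D^2r}.\tag{12}$$

*2) A point with $k+1$ sharp directions.* The simplex contains the ball of radius $\varrho$ about $t_0=(\varrho,\dots,\varrho)$. On this ball, the function
$$H^*(\xi(t))-8r\gamma\|t-t_0\|^2/\varrho^2$$
is nonnegative at the center and negative on the boundary. It thus has an interior maximum $t^*$. Put $\xi=\xi(t^*)$. For small $u$ in the range of $Z$,
$$H^*(\xi+u)+H^*(\xi-u)-2H^*(\xi)\le b\|u\|^2,\qquad b=\frac{16r}{\gamma\varrho^2\varsigma^2}=\frac{D^2r}{64\gamma}.$$
Let $x$ be a maximizer for $\xi$. Testing $H^*(\xi\pm u)$ at the points $x\pm bu$ gives
$$H(x+bu)+H(x-bu)-2H(x)\ge b\|u\|^2 .$$
Letting $u\to0$ shows that the quadratic form $\nabla^2H(x)$ is at least $1/b$ on the range of $Z$. So $\nabla^2F(x)$ has $k+1$ eigenvalues of size at least $(64-16)\gamma/(D^2r)$. By (12), this contradicts Assumption 2. ∎

## Appendix E: Proof of Theorem 2

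Symbols introduced in this app are local to it, and hidden constants depend only on $k$. The instance has a long chain of flat coordinates and $k$ sharp coordinates. Moving any coordinate appreciably requires locating the valley floor in the next sharper one, and the move makes that floor unknown again.

*1) Parameters.* By rescaling, assume that $\lambda=160$, $\epsilon=1/4$ and $w_0=0$. All iterates then have norm at most $Q$. Put $n=\lfloor(\Delta-1)/12\rfloor$, so that $n=\Theta(\lambda\Delta/\epsilon^2)$ and $n\le Q$.

Let $\delta_l=2^{-(k+3)l}$. Let $m$ be the largest integer for which $K=1/\delta_{m+1}$ satisfies $K^{21k^23^k}\le\beta/\lambda$. Then $m=\Theta(\log(\beta/\lambda))$. Taking $C_*$ large makes $m$, $n$ and $K/Q^3$ exceed any prescribed constant.

We may assume $T\le nm^k$, and then $4(T+1)\le K$. Set
$$\rho_j=K^{-3j-1},\quad\ell_j=\rho_{j-1}/K,\quad B=K^{6k},\quad b_0=1,\quad b_j=b_{j-1}^3K^{-21k^2}.$$

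*2) The chain.* By [23] and [24, Lemma 2], there is a smooth $\Gamma:\mathbb R^n\to\mathbb R$ with the following properties:

- $\Gamma(0)-\inf\Gamma\le12n$, $\|\nabla^2\Gamma\|\le152$ and $\|\nabla\Gamma\|_\infty\le23$.
- If $x_n=0$, then $\|\nabla\Gamma(x)\|>1$.
- If $i\ge2$ and $|x_l|\le1/2$ for all $l\ge i-1$, then $\partial_i\Gamma(x)=0$.

Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals zero on $[-1/4,1/4]$ and one outside $(-1/3,1/3)$. Define the clock
$$\chi(x)=\frac1{4n}\ln\sum_{i=1}^ne^{4ni\psi(x_i)} .$$
It exceeds $\max_ii\psi(x_i)$ by an amount in $[0,1/4]$. Its gradient and Hessian have norm $O(n^3)\le K$.

*3) Hidden valley floors.* For each level $1\le j\le k$ and layer $1\le l\le m$, place independent uniform signs on the lattice $\ell_j\mathbb Z^j$. Interpolate them with a fixed smooth, nonnegative product partition of unity, whose bumps are supported at sup-distance less than $\ell_j$ from their lattice points. This defines $\xi_l:\mathbb R^j\to[-1,1]$, where we suppress the index $j$. At every point, some sign has weight at least $2^{-k}$. Put
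$$s_l=\sum_{i\le l}\delta_i\xi_i,\qquad a_l^\pm=s_{l-1}-\delta_l\xi_l\pm3\delta_l .$$
Let $H$ be smooth, even and convex, with $H(u)=|u|$ for $|u|\ge1/K$ and $H''=O(K)$. For $z\in\mathbb R^j$ and $u\in\mathbb R$, define
$$\Phi_j(z,u)=2^{-m}H(u-s_m(z))+\sum_{l=1}^m2^{-l-1}\big[H(u-a_l^+(z))+H(u-a_l^-(z))\big].$$
The weights sum to one, and $|s_m-s_l|\le2\delta_{l+1}$. We use three properties.

(P1) *Where $|u-s_l(z)|>6\delta_{l+1}$, the function $\Phi_j$ does not depend on layers beyond $l$.* For $l<m$, the centers $s_m$ and $a_i^\pm$ with $i>l$ lie within $4\delta_{l+1}$ of $s_l$. Their total weight is $2^{-l}$. Their weighted mean is $s_l$, because $a_i^++a_i^-+2s_i=4s_{i-1}$. Their terms therefore sum to $2^{-l}|u-s_l|$.

(P2) *Where $|u-s_m(z)|\ge1/K$, the derivative $\partial_u\Phi_j$ has the sign of $u-s_m(z)$ and magnitude at least $2^{-m}$.* Indeed, $a_l^-\le s_m\le a_l^+$, so each pair contributes zero or a term of that sign.

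(P3) *The function $\Phi_j+B\|z\|^2/2$ is convex, and the gradient and Hessian of $\Phi_j$ have norm at most $B$.* The centers have gradients $O(1/\ell_j)$ and Hessians $O(1/\ell_j^2)=O(B/K^2)$, which gives the norm bounds. Convexity follows by writing $H$ as a supremum of affine functions with slopes in $[-1,1]$.

*4) The losses.* The model is $w=(x,y,v)\in\mathbb R^n\times\mathbb R^k\times\mathbb R$. Put $u_0=\chi(x)$, $u_j=y_j/b_j$ and $u_{<j}=(u_0,\dots,u_{j-1})$. Define
$$g(u)=\sum_{j=1}^kB^{-2j}\Big(\Phi_j(u_{<j},u_j)+\frac B2\|u_{<j}\|^2\Big),\qquad F(w)=\Gamma(x)+g(u).$$
The two equally weighted clients have losses $F\pm\zeta v$, where $\zeta=K^3/(b_k^3\rho_k)$.

By (P3), $g$ is convex and nonnegative. It satisfies $\|\nabla^2g\|\le K^{-4}$ and $|\partial_jg|\le1+|u_j|$. Since $0\le u_0\le n+1$, also $|\partial_0g|\le K^{-4}$.

The chain rule gives $\nabla^2F\succeq-153I$. On the subspace $y=0$, which has codimension $k$, the Hessian form is at most $154$. Thus Assumption 2 holds with $\kappa=0$. Assumption 1 holds because $\|\nabla^2F\|\le b_k^{-2}\le\beta$ and $F(0)-\inf F\le12n+1\le\Delta$.

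If $|u_j-s_m(u_{<j})|\ge1/K$, then
$$\operatorname{sign}(u_j-s_m)\,\partial_{y_j}F\ge B^{-2j}(2^{-m}-4/B)/b_j\ge B^{-2k}/(Kb_j).\tag{13}$$
Here we used (P2), (P3) and $|s_m|\le1$. The last bound ensures that each quadratic term opposes this sign by at most $B$ times its coefficient $B^{-2i}$.

*5) Motion within a round.* On the ball of radius $Q$, we have $\|\nabla_xF\|\le K$ and $|\partial_{y_i}F|\le K/b_i^2$. Consider subtracting a nonnegative combination of such gradients, with total coefficient $\tau$. For each $1\le j\le k+1$,
$$x,u_0,\dots,u_{j-1}\ \text{ each change by at most }\ \tau K^2/b_{j-1}^3 .\tag{14}$$
A client's coordinate $v$ moves monotonically at speed $\zeta$, so boundedness forces its local rates to sum to at most $2Q/\zeta\le K/\zeta$. By (14), the coordinates $x$ and $u$ of every local iterate lie within $\rho_k$ of those of $w_t$.

Apart from $v$, the server's update is the negative of a nonnegative combination of gradients of $F$ at these local iterates. In the remainder, distances are in the sup norm.

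*6) Revealing the signs.* Partition the coordinates $(u_0,\dots,u_j)$ into half-open cubes of side $\rho_j$, called *$j$-cells*. When a global model first enters a $j$-cell, at $(z,u)=(u_{<j},u_j)$, perform the following *probe*.

For $l=1,\dots,m$, reveal all layer-$l$ signs of level $j$ within $2\ell_j$ of $z$. Stop as soon as $|u-s_l(z)|>7\delta_{l+1}$. Call the cell *open* if the probe never stops. A round is *$j$-open* if its global model lies in an open $j$-cell.

All local iterates of all rounds that start in this cell lie at distance less than $2\rho_j$ from $(z,u)$. In that neighborhood, $u-s_l(z)$ changes by $O(\rho_j/\ell_j)\le1/K$. By (P1), the revealed signs determine $\Phi_j$ there. The method's choices, and the probes, are therefore functions of its random bits and the signs already revealed. The unrevealed signs remain independent and uniform.

In a round that is not $j$-open, (13) holds with the same sign at every local iterate. Since $y_j$ moves by at most $2Q\le K$, the server's total coefficient satisfies $\tau\le K^2B^{2k}b_j$. By (14),
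$$x,u_0,\dots,u_{j-1}\ \text{ each change by at most }\ K^{4-9k^2}\le\rho_k/K .\tag{15}$$
Over all such rounds, the total change of each is at most $\rho_k$.

Call the reveal of a layer *fresh* if none of its signs was revealed earlier. At a fresh reveal, flipping a sign of weight at least $2^{-k}$ changes $s_l(z)$ by at least $16\delta_{l+1}$. The probe therefore stops there with conditional probability at least $1/2$.

Let $N_j$ count the $j$-cells visited by $w_0,\dots,w_T$, and let $R_j$ count the fresh reveals at level $j$. Each probe stops at most once, so
$$\mathbb ER_j\le2\,\mathbb EN_j .\tag{16}$$

A reveal that is not fresh lies within $4\ell_j$ of an earlier reveal of the same level and layer. Following these links backward reaches a fresh reveal within distance $4(T+1)\ell_j\le\rho_{j-1}$. Hence
$$\text{in a $j$-open round, at least $m$ fresh reveals of level $j$ lie within $2\rho_{j-1}$ of $u_{<j}$.}\tag{17}$$

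*7) The first level.* Let $t_i$ be the first round whose output has $|x_i|>1/8$. Through round $t_i$, all local iterates have $|x_i|\le1/4$. By the properties of $\Gamma$ and $\psi$, all coordinates of $x$ beyond $i$ remain zero during these rounds.

If $x_n=0$, then $\|\nabla F\|>1-K^{-3}>2\epsilon$. So success requires $t_i<T$ for every $i\le n-1$.

Fix $2\le i\le n-1$. By (15), some 1-open round $t\le t_i$ changes $x_i$. In that round, some local iterate must have $|x_{i-1}|>1/2$. The global model of the round then has $u_0\in[i-1,i-3/4]$.

These $n-2$ intervals are more than $4\rho_0$ apart. By (17), success implies $R_1\ge m(n-2)$. Success has probability at least $1/2$, so (16) gives
$$\mathbb EN_1\ge m(n-2)/4 .$$

*8) The remaining levels.* Let $j\ge2$. By (15), the value of $u_{<j}$ at any time is within $\rho_{j-1}$ of its value at the next $j$-open round, or of its final value if there is no such round.

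By (17), all but at most $3^k$ of the visited $(j-1)$-cells are therefore within $3\rho_{j-1}$ of at least $m$ fresh reveals of level $j$. Each reveal is that close to at most $7^k$ cells. Thus $m(N_{j-1}-3^k)\le7^kR_j$, and (16) gives
$$\mathbb EN_j\ge\frac{m}{2\cdot7^k}\big(\mathbb EN_{j-1}-3^k\big).$$
For large $m$, induction yields
$$T+1\ge\mathbb EN_k=\Omega_k(nm^k)=\Omega_k\!\left(\frac{\lambda\Delta}{\epsilon^2}\log^k\frac\beta\lambda\right).\qquad∎$$
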